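# Bayesian empirical likelihood in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian empirical likelihood bases inference on moment constraints alone, but its posterior has a data-dependent, non-convex support and is regarded as hard to compute. We study this posterior for regression with $p$ coefficients, $n$ observations and a monotone estimating equation, allowing $p$ to be as large as $n$ divided by a power of $\log n$. We prove that it is indistinguishable in total variation from a strongly log-concave distribution. As a consequence, Langevin Monte Carlo on the unadjusted posterior returns a draw at the cost of a least-squares fit, up to logarithmic factors. In the same range, every low-dimensional marginal is Gaussian with the sandwich covariance, but its centre is displaced by an explicit term of order $p/n$. With skewed errors, this displacement invalidates both credible intervals and the Laplace approximation once $p$ reaches order $\sqrt n$. Expectation-propagation captures the displacement and remains accurate almost up to $p=n^{2/3}$.

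## 1 Introduction

Let $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ be i.i.d. regression data, and suppose that the coefficient $\theta^\star\in\mathbb R^p$ is identified by a moment condition. Bayesian empirical likelihood (Lazar, 2003) multiplies a prior by the profile empirical likelihood of Owen (1988). The resulting posterior $p_{\mathrm{EL}}$ needs no model for the errors and no learning rate.

The price is computational. The posterior vanishes outside a set that depends on the data and is typically not convex. Proposed remedies include Hamiltonian Monte Carlo (Chaudhuri et al., 2017), variational Bayes on an adjusted likelihood (Yu and Bondell, 2024), and the expectation-propagation algorithm EPEL of Ng, Yu and Bondell (2025). The last of these papers describes efficient computation of $p_{\mathrm{EL}}$ as an open problem. Its theory keeps $p$ fixed, in which case EPEL, the Laplace approximation and $p_{\mathrm{EL}}$ share one Gaussian limit. Such a theory cannot say how cost grows with dimension, or when one approximation should be preferred to another.

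Existing results in growing dimension leave these questions open. Hjort et al. (2009), Chen et al. (2009) and Shen and Xu (2026) study the empirical likelihood ratio at the single point $\theta^\star$, the last for $p=o\{(n/\log n)^{2/3}\}$. Chang et al. (2025) treat a penalized posterior with many constraints and fixed $p$. The mixing bounds of Belloni and Chernozhukov (2009) and Tang and Yang (2024) require a log-posterior that is uniformly close to a quadratic. Nickl and Wang (2024) and Altmeyer (2022) require concavity on a Euclidean ball carrying the posterior mass, and Katsevich and Katsevich (2026) require a Taylor expansion on such a ball. In our problem this ball has radius at least of order $\sqrt{p/n}$, so a single linear predictor varies over it by order $p/\sqrt n$. Beyond $p=\sqrt n$, the usual expansion of the empirical likelihood is therefore unavailable on the ball.

### 1.1 Contribution

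Our main result (Theorem 1) is that the non-convexity of $p_{\mathrm{EL}}$ is confined to a set of negligible posterior mass whenever $p\le n/(\log n)^{44}$. It has three consequences: a polynomial-time guarantee for Langevin sampling (Theorem 2), a marginal Bernstein–von Mises theorem with an explicit bias (Theorem 3), and a guarantee for EPEL in a range where the Laplace approximation fails (Theorem 4). The dimension in Theorems 1 and 2 is optimal up to logarithms. Indeed, with $p\ge n$ and linearly independent covariates, the linear regression constraint forces all residuals to vanish, and the posterior is undefined.

We borrow two strategies. Comparison with a log-concave surrogate follows Nickl and Wang (2024) and Altmeyer (2022). Leave-one-out analysis follows El Karoui et al. (2013) and, for the iterates of an algorithm, Ma et al. (2020). The main new ingredient is a family of feasible Lagrange multipliers that controls the posterior mass everywhere, including near the boundary of the support.

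Section 2 gives the background, Section 3 the sampler, and Section 4 the results. Section 5 discusses limitations. Complete proofs are in the Supplementary Material.

## 2 Background

### 2.1 Bayesian empirical likelihood

We consider constraints $h_i(\theta)=x_i\,\psi(y_i,x_i^\top\theta)$, where $\psi$ is non-decreasing in its second argument. Linear regression has $\psi(y,t)=t-y$, and logistic regression has $\psi(y,t)=\operatorname{expit}(t)-y$. For a prior density $e^{-\phi_0}$, put

$$
\operatorname{EL}(\theta)=\max\Big\{\prod_i w_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_ih_i(\theta)=0\Big\},\qquad p_{\mathrm{EL}}(\theta)\propto e^{-\phi_0(\theta)}\operatorname{EL}(\theta).
$$

Write $w_i(\theta)$ for the maximizing weights. If no strictly positive weights are feasible, set $\operatorname{EL}(\theta)=w_i(\theta)=0$. Let $\hat\theta$ be the usual estimator, which solves $\sum_ih_i(\theta)=0$. It minimizes a convex function.

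### 2.2 Expectation-propagation

EPEL applies the algorithm of Minka (2001) to the factors $w_i(\theta)$. We take a Gaussian prior for this algorithm and keep it exact. The approximation is $q\propto\exp(-\phi_0-\sum_iT_i)$, with quadratic sites $T_i$. Let $\tilde q_i$ be the Gaussian with the mean and covariance of the tilted density, which is proportional to $q\,e^{T_i}w_i$. A cycle with damping $\alpha\in(0,1]$ performs, in parallel over $i$,

$$
T_i^+=T_i+\log q-\log\tilde q_i,\qquad T_i\leftarrow(1-\alpha)T_i+\alpha T_i^+ .
$$

Each site starts at $1/n$ times the second-order Taylor polynomial of $-\log\operatorname{EL}$ at $\hat\theta$. We write $q^t$ for the approximation after $t$ cycles with exact moments.

## 3 Langevin Monte Carlo for Bayesian Empirical Likelihood

The sampler uses the gradient of the unadjusted posterior. To compute the Lagrange multiplier we use a pseudo-logarithm, as in Owen (2001). Let $\log_\star$ equal $\log$ on $[1/2,2]$ and be continued quadratically, as a $C^2$ function, outside this interval. Let $\psi'$ be the derivative of $\psi$ in its second argument.

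**Algorithm 1.** Set $\theta_0=\hat\theta$. For $k=0,\dots,N-1$:

1. From $\lambda=0$, take $\lceil C_1\log n\rceil$ gradient ascent steps of size $c_1/n$ on $\sum_i\log_\star\{1+\lambda^\top h_i(\theta_k)\}$.
2. Set $g=\nabla\phi_0(\theta_k)+\sum_i x_i\,(x_i^\top\lambda)\,\psi'(y_i,x_i^\top\theta_k)/\{1+\lambda^\top h_i(\theta_k)\}$.
3. Set $\theta_{k+1}=\theta_k-(\gamma/n)g+\sqrt{2\gamma/n}\,G_k$, with independent $G_k\sim\mathcal N(0,I_p)$.

Output $\theta_N$. If a step is undefined, the output is arbitrary.

## 4 Asymptotic behaviour in growing dimension

### 4.1 Notations and assumptions

For a generic observation put $r(u)=\psi(y,x^\top\theta^\star+u)$ and $r_k=r^{(k)}(0)$. The law of the data may depend on $n$. For a fixed constant $B$, we assume:

**(I)** $\mathbb E\exp\{(e^\top x)^2/B^2\}\le2$ for every unit vector $e$.

**(II)** The function $r$ is non-decreasing, and is $C^4$ on $[-1,1]$. There is a random variable $M$ with $\mathbb Ee^{M/B}\le2$ such that $|r^{(k)}(u)|\le M$ for $|u|\le1$ and $0\le k\le4$, and $u\,r(u)\ge-M^2$ for all $u$.

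**(III)** $\mathbb E[r_0x]=0$, and the matrices $D=\mathbb E[r_1xx^\top]$ and $S=\mathbb E[r_0^2xx^\top]$ have eigenvalues at least $1/B$.

**(IV)** $\phi_0\in C^2(\mathbb R^p)$, with $\|\nabla^2\phi_0\|\le B$, $|\nabla\phi_0(\theta^\star)|\le B\sqrt p$ and $\phi_0(\theta^\star)\le Bp$.

Assumption (II) holds for linear regression with sub-exponential errors. It also holds for smoothed quantile regression with such errors and a fixed bandwidth, and for logistic regression with bounded $|\theta^\star|$. Heteroscedasticity and misspecification are allowed. Assumption (IV) covers independent $\mathcal N(0,10^2)$ priors when $|\theta^\star|=O(\sqrt p)$. We do not assume a bounded parameter space or any separation condition on $\operatorname{EL}$.

Put $J=DS^{-1}D$, so that $J^{-1}/n$ is the sandwich covariance. Write $\ell=\log n$, $\delta=\sqrt{p/n}$ and $|w|_\Omega^2=w^\top\Omega w$. Constants $c,C>0$ depend only on $B$, and $n$ is large in terms of $B$. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean that $|a|$ is at most $b$ times an absolute power of $\ell$. *With high probability* means with probability at least $1-e^{-c\ell^2}$ over the data.

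### 4.2 Asymptotic log-concavity of the posterior

**Theorem 1.** *Assume (I) to (IV) and $p\le n/\ell^{44}$. With high probability there is a positive density $\tilde p$ such that, on all of $\mathbb R^p$,*

$$
(1-C\ell^{-6})\,nJ\preceq-\nabla^2\log\tilde p\preceq(1+C\ell^{-6})\,nJ,
$$

*and*

$$
d_{\mathrm{TV}}(p_{\mathrm{EL}},\tilde p)\le\exp\{-n/(p\,\ell^{42})\}\le n^{-\log n}.
$$

*Sketch of the Proof.* We truncate the non-quadratic part of each term of the dual problem, which gives $\tilde p$. A leave-one-out argument shows that the truncation is rarely active under $\tilde p$. The difficulty is that $p_{\mathrm{EL}}$ may be much larger than $\tilde p$ where the truncation is active. We bound the density ratio there by $e^{\Psi^2/2}$, where $\Psi$ measures the distance to a set of feasible multipliers. Monotonicity of $\psi$ lets this set move with $\theta$. This makes the Lipschitz constant of $\Psi$ strictly smaller than one, which is what is needed to integrate $e^{\Psi^2/2}$. Details are in Supplementary Material, Sections B and C.

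### 4.3 Convergence of the sampler

**Theorem 2.** *Assume the conditions of Theorem 1. There are constants $c_1,C_1$ for which the following holds. Fix $\varepsilon\in[1/n,1/2]$, $\gamma=c_1\varepsilon^2/p$ and $N=\lceil C_1\ell/\gamma\rceil$. With high probability, Algorithm 1 satisfies*

$$
d_{\mathrm{TV}}\{\operatorname{Law}(\theta_N\mid\mathcal D_n),\,p_{\mathrm{EL}}\}\le\varepsilon .
$$

*Given $\hat\theta$, it uses $N$ prior gradients and $O(np^2\varepsilon^{-2}\log^2n)$ arithmetic operations, scalar Gaussian draws and evaluations of $\psi,\psi'$.*

*Remarks.* The proof (Section D) shows that, with overwhelming probability, the chain never leaves the posterior support. No pseudo-observations or projections are needed.

### 4.4 Marginal Bernstein–von Mises theorem

For a matrix $P$, let $P_\#\mu$ be the law of $P\theta$ when $\theta\sim\mu$. Define

$$
b=-D^{-1}\mathbb E\Big[x\big(\tfrac12r_2|x|^2_{J^{-1}}-2r_0r_1|x|^2_{D^{-1}}+r_0^3|x|^2_{S^{-1}}\big)\Big]-J^{-1}\mathbb E\Big[x\big(r_2|x|^2_{D^{-1}}-r_0r_1|x|^2_{S^{-1}}\big)\Big].
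$$

**Theorem 3.** *Assume the conditions of Theorem 1. With high probability there is a point $\bar\theta$ with*

$$
|\bar\theta-\hat\theta-b/n|\lesssim(p/n)^{3/2}+\sqrt p/n
$$

*such that, for every $k$ and every $k\times p$ matrix $P$ of rank $k$,*

$$
d_{\mathrm{TV}}\{P_\#p_{\mathrm{EL}},\ \mathcal N(P\bar\theta,\,PJ^{-1}P^\top/n)\}\lesssim\sqrt{kp/n}.
$$

For a scalar mean, a skewness term of this kind appears in Vexler et al. (2014). There it is a higher-order correction. In growing dimension it can exceed the posterior standard deviation. Below, $C_0$ is a sufficiently large absolute constant and $\Phi$ is the standard normal distribution function. The Laplace approximation is taken at the mode of $\tilde p$, which is a mode of $p_{\mathrm{EL}}$ within $O(\sqrt p/n)$ of $\hat\theta$.

**Corollary 1.** *Assume (I) to (IV) in the linear model $y=x^\top\theta^\star+\epsilon$, with an intercept and otherwise centred covariates. Let $\epsilon$ be independent of $x$, with a fixed law of mean zero, variance $\sigma^2$ and third moment $\mu_3\ne0$. Suppose $p\le n/\ell^{C_0}$ and*

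$$
\frac{p}{\sqrt n}\,\frac{|\mu_3|}{\sigma^3}\to t\in[0,\infty].
$$

*Then the equal-tailed credible interval for the intercept, of level $2\Phi(a)-1$, has coverage tending to $\Phi(a-t)-\Phi(-a-t)$. The total variation distance between the posterior and Laplace marginals of the intercept tends in probability to $2\Phi(t/2)-1$.*

*Remarks.* In this model, both the interval and the Laplace marginal are asymptotically correct if and only if $p=o(\sqrt n)$. The width of the interval is correct throughout, so recentring it at $\hat\theta$ restores coverage. The proofs are in Section E.

### 4.5 Accuracy of EPEL

**Theorem 4.** *Assume (I) to (IV), a Gaussian prior, and $p\le n^{2/3}/\ell^{C_0}$. With high probability all EPEL cycles are well defined. Moreover, for every $t\ge4\ell/\alpha$ and every $k\times p$ matrix $P$ of rank $k$,*

$$
d_{\mathrm{TV}}(P_\#q^t,\,P_\#p_{\mathrm{EL}})\lesssim\sqrt{kp/n}+p^{3/2}/n .
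$$

*Sketch of the Proof.* Each site update is a linear regression of the site gradient under the tilted law. We replace the tilted laws by $q$ and bound the total error one direction at a time. A cycle then becomes a Newton step for the log-posterior averaged under $q$, and a Lyapunov function controls the iteration. Details are in Section F.

*Remarks.* Dehaene (2016) interprets expectation-propagation as smoothed descent, and Katsevich and Rigollet (2024) show that Gaussian variational inference locates the posterior mean better than the Laplace approximation does. In the model of Corollary 1, take $p=n^a$ with $1/2<a<2/3$. Then the EPEL marginal of the intercept is asymptotically exact, while the Laplace marginal is asymptotically singular to the posterior. Hence the fixed-dimension equivalence of the two methods (Dehaene and Barthelmé, 2018; Ng et al., 2025) breaks down in favour of expectation-propagation.

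## 5 Discussion

For regression with random design, the Bayesian empirical likelihood posterior is computable in almost every dimension in which it exists. Its calibration can fail much earlier, at $p$ of order $\sqrt n$.

The results have limitations. The powers of $\log n$ are not optimized, so the bounds describe rates and give no guidance at moderate $n$. Theorem 4 assumes exact tilted moments, and we do not claim that its range is sharp. Our feasible multipliers rely on the instruments being the covariates, so instrumental-variable and over-identified models are not covered. The case of $p$ proportional to $n$ also remains open.

# Supplementary Material

## A Preliminaries

### A.1 Standard inequalities

Let $\mu\propto e^{-U}$ on $\mathbb R^p$, with $\nabla^2U\succeq\Omega\succ0$. Facts (F1) to (F3) are in Bakry et al. (2014).

**(F1)** If $g$ is 1-Lipschitz for $|\cdot|_\Omega$, and $g_0$ is its mean or satisfies $\mu(g\le g_0)\ge1/2$, then $\mu(g>g_0+t)\le e^{-t^2/2}$ for $t\ge0$.

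**(F2)** $\operatorname{Var}_\mu g\le\mathbb E_\mu|\nabla g|^2_{\Omega^{-1}}$.

**(F3)** $\mathrm{KL}(\nu\,\|\,\mu)\le\frac12\mathbb E_\nu|\nabla\log(d\nu/d\mu)|^2_{\Omega^{-1}}$.

**(F4)** (Vempala and Wibisono, 2019, Theorem 1.) Suppose $aI\preceq\nabla^2U\preceq a'I$ and $\gamma\le a/(4a'^2)$. The laws $\nu_k$ of $Z_{k+1}=Z_k-\gamma\nabla U(Z_k)+\sqrt{2\gamma}G_k$ satisfy $\mathrm{KL}(\nu_k\|\mu)\le e^{-a\gamma k}\mathrm{KL}(\nu_0\|\mu)+8\gamma p\,a'^2/a$.

**(F5)** (Pisier, 1986.) Under a standard Gaussian law, a smooth vector-valued $g$ satisfies $\mathbb E|g-\mathbb Eg|^8\le C\,\mathbb E\|\nabla g\|_F^8$, with an absolute constant.

### A.2 Rescaling and duality

Put $z=\sqrt n(\theta-\theta^\star)$, $\zeta=\sqrt n\lambda$ and $a_i=x_i/\sqrt n$. Let $A$ have rows $a_i^\top$, and write $u_i=a_i^\top z$ and $v_i=a_i^\top\zeta$. The copies of $r(\cdot),r_k,M$ for observation $i$ are $r_i(\cdot),r_{ik},M_i$. Define

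$$
f_i(u,v)=\log\{1+v\,r_i(u)\},\qquad F(z,\zeta)=\sum_if_i(u_i,v_i),\qquad V(z)=-\log\{n^n\operatorname{EL}(\theta)\}.
$$

The posterior of $z$ is proportional to $e^{-U}$, where $U(z)=V(z)+\phi_0(\theta^\star+z/\sqrt n)$.

Suppose all the numbers $1+v_ir_i(u_i)$ are positive. For feasible weights, the numbers $nw_i\{1+v_ir_i(u_i)\}$ have average one, so their product is at most one. Hence

$$
V(z)\ge F(z,\zeta). \tag{1}
$$

If also $\nabla_\zeta F(z,\zeta)=0$, then the weights $e^{-f_i(u_i,v_i)}/n$ are feasible. They give equality in (1), so they are the weights $w_i(\theta)$.

Throughout, $\delta\le\ell^{-22}$, and we fix

$$
L=\ell^2,\qquad\tau=\ell^{-12},\qquad\eta=L^3\tau=\ell^{-6},\qquad\kappa=\ell^{-5}.
$$

### A.3 The data

Put $\hat D=\sum_ir_{i1}a_ia_i^\top$, $\hat S=\sum_ir_{i0}^2a_ia_i^\top$ and $\xi=\sum_ir_{i0}a_i$. By (I) to (III), the eigenvalues of $D,S,J$ lie in $[c,C]$.

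**Lemma 1.** *The following event $\mathcal E$ has high probability:*

*(a) $\|A\|\le C$, and $\|\sum_{i\in I}a_ia_i^\top\|\le C(\ell^2\delta^2+|I|\ell/n)$ for every index set $I$;*

*(b) $\max_iM_i\le L$ and $\max_i|a_i|\le C\ell\delta$;*

*(c) $\|\hat D-D\|+\|\hat S-S\|\le C\ell^5\delta$ and $|\xi|\le C\ell^3\sqrt p$.*

*Proof.* For fixed $I$ and a unit vector $e$, (I) and Markov's inequality give $\sum_{i\in I}(e^\top x_i)^2\le B^2(|I|+t)$ with probability at least $1-e^{-t}$. Take $t=3p+\ell^2+2|I|\ell$, and a union bound over $I$ and a $1/4$-net of the sphere of size at most $9^p$. This gives the second part of (a). For the first part, take only the full index set and $t=3p+\ell^2$.

Part (b) follows from (II) and from (a) with singletons.

For (c), multiply the $i$th summand by $\mathbf 1\{M_i\le L\}$. This changes the expectations by at most $e^{-c\ell^2}$. The truncated variables $r_{i1}(e^\top x_i)^2$ and $r_{i0}^2(e^\top x_i)^2$ have sub-exponential norm at most $CL^2$. The truncated variable $r_{i0}e^\top x_i$ has sub-Gaussian norm at most $CL$. Apply the inequalities of Bernstein and Hoeffding on the same net, with exponent $3p+\ell^2$. ∎

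From now on we work on $\mathcal E$.

## B The surrogate posterior

The second-order Taylor polynomial of $f_i$ at the origin is

$$
P_i(u,v)=r_{i0}v+r_{i1}uv-\tfrac12r_{i0}^2v^2.
$$

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. Put $\chi_\tau(u,v)=\chi(u/\tau,v/\tau)$ and

$$
\tilde f_i=P_i+\chi_\tau\,(f_i-P_i),\qquad\tilde F(z,\zeta)=\sum_i\tilde f_i(u_i,v_i).
$$

On $[-2\tau,2\tau]^2$ we have $|vr_i(u)|\le1/4$, so the derivatives of $f_i$ of order $k\le4$ are $O(L^k)$. Therefore, on all of $\mathbb R^2$,

$$
\|\nabla^2(\tilde f_i-P_i)(u,v)\|\le CL^3\min(\tau,|u|+|v|). \tag{2}
$$

Also, the derivatives of $\tilde f_i$ of orders two to four are $\tilde O(1)$. By (2) and Lemma 1,

$$
\nabla^2\tilde F=\begin{pmatrix}0&D\\D&-S\end{pmatrix}+O(\eta)\quad\text{everywhere, in operator norm.} \tag{3}
$$

Thus $\tilde F(z,\cdot)$ has a unique maximizer $\tilde\zeta(z)$, which is a $C^3$ function of $z$. Define

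$$
\tilde V(z)=\tilde F(z,\tilde\zeta(z)),\qquad\tilde U(z)=\tilde V(z)+\phi_0(\theta^\star+z/\sqrt n),\qquad\tilde\pi\propto e^{-\tilde U},
$$

and $\Lambda(z)=\max\{\|Az\|_\infty,\|A\tilde\zeta(z)\|_\infty\}$. The density $\tilde p$ is $\tilde\pi$ on the scale of $\theta$.

**Lemma 2.** *(a) For every $z$,*

$$
\|\nabla\tilde\zeta-S^{-1}D\|+\|\nabla^2\tilde V-J\|+\|\nabla^2\tilde U-J\|\le C\ell^5\delta+CL^3\min\{\tau,\Lambda(z)\}\le C\eta .
$$

*(b) On $\{\Lambda<\tau\}$ we have $V=\tilde V$ and $nw_i=\exp\{-f_i(a_i^\top z,a_i^\top\tilde\zeta(z))\}$.*

*(c) The minimizer $\hat z$ of $\tilde V$ satisfies $\tilde\zeta(\hat z)=0$, $\tilde V(\hat z)=0$, $|\hat z|\le C\ell^3\sqrt p$ and $|\nabla\tilde U(\hat z)|\le C\delta$.*

*Proof.* Implicit differentiation gives $\nabla\tilde\zeta=-\tilde F_{\zeta\zeta}^{-1}\tilde F_{\zeta z}$ and $\nabla^2\tilde V=\tilde F_{zz}-\tilde F_{z\zeta}\tilde F_{\zeta\zeta}^{-1}\tilde F_{\zeta z}$. The prior adds at most $B/n$ to the Hessian. So (a) follows from (2) and Lemma 1.

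If $\Lambda(z)<\tau$, then $F=\tilde F$ near $(z,\tilde\zeta(z))$. The equality case of (1) gives (b).

The map $z\mapsto\nabla_\zeta\tilde F(z,0)$ equals $\xi$ at the origin and has Jacobian $D+O(\eta)$. It is strongly monotone, so it has a zero $\hat z$ with $|\hat z|\le C|\xi|$. Then $\tilde\zeta(\hat z)=0$. Since $\tilde F(\cdot,0)\equiv0$, both $\tilde V$ and $\nabla\tilde V$ vanish at $\hat z$. The last bound in (c) follows from (IV). ∎

**Lemma 3.** *Take $\varepsilon,\gamma,N$ as in Theorem 2. Let $Z_0=\hat z$ and $Z_{k+1}=Z_k-\gamma\nabla\tilde U(Z_k)+\sqrt{2\gamma}G_k$. With high probability,*

$$
d_{\mathrm{TV}}\{\operatorname{Law}(Z_N\mid\mathcal D_n),\tilde\pi\}\le\varepsilon/2,\qquad\mathbb P\Big\{\max_{k\le N}\Lambda(Z_k)>\ell^5\delta\ \Big|\ \mathcal D_n\Big\}\le e^{-c\ell^2}.
$$

*Proof.* **Step 1: convergence.** The map $z\mapsto z-\gamma\nabla\tilde U(z)$ is $(1-c\gamma)$-Lipschitz. Its fixed point $z_{\min}$, the minimizer of $\tilde U$, is within $C\delta$ of $\hat z$. So $Z_1$ is Gaussian with covariance $2\gamma I$ and mean within $C\delta$ of $z_{\min}$. Bounding $\tilde U$ above and below by quadratics gives $\mathrm{KL}(\operatorname{Law}Z_1\|\tilde\pi)\le Cp\ell$. The first claim follows from (F4) and Pinsker's inequality, for small $c_1$ and large $C_1$.

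The same contraction gives $\mathbb E|Z_k-z_{\min}|^2\le Cp$. It also shows that $Z_k$ is a Lipschitz function of $(G_0,\dots,G_{k-1})$, with constant $\{2\gamma\sum_j(1-c\gamma)^{2j}\}^{1/2}\le C$. By (F1) and Lemma 2, with conditional probability at least $1-e^{-c\ell^2}$,

$$
|Z_k|+|\tilde\zeta(Z_k)|\le C\ell^3\sqrt p. \tag{4}
$$

**Step 2: leaving out one observation.** Delete the $i$th term of $\tilde F$, keep the same $G_k$, and mark the resulting objects by $(i)$. Let $\mathcal E_i\supseteq\mathcal E$ be the event that the bounds of Lemma 1, with larger constants, hold for the remaining observations. Lemma 2(a,c) and (4) apply to the reduced objects on $\mathcal E_i$. These objects and $\mathcal E_i$ are independent of $x_i$. Assumption (I) therefore gives

$$
|a_i^\top Z_k^{(i)}|+|a_i^\top\tilde\zeta^{(i)}(Z_k^{(i)})|\le C\ell^4\delta \tag{5}
$$

on $\mathcal E_i$, except with joint probability $e^{-c\ell^2}$. Since $N\le n^3$, a union bound gives (5) for all $i$ and $k\le N$.

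**Step 3: restoring it.** Let $z=Z_k^{(i)}$. By (5), $|\nabla\tilde f_i|\le CL$ at $(a_i^\top z,a_i^\top\tilde\zeta^{(i)}(z))$. Hence $|\nabla_\zeta\tilde F(z,\tilde\zeta^{(i)}(z))|\le CL|a_i|$. Strong concavity and the identity $\nabla\tilde V=\nabla_z\tilde F(z,\tilde\zeta(z))$ then give

$$
|\tilde\zeta(z)-\tilde\zeta^{(i)}(z)|+|\nabla\tilde V(z)-\nabla\tilde V^{(i)}(z)|\le CL|a_i|. \tag{6}
$$

At $k=0$ we have $\nabla\tilde V^{(i)}(z)=0$, so strong convexity of $\tilde V$ gives $|Z_0-Z_0^{(i)}|\le CL|a_i|$. At later steps,

$$
|Z_{k+1}-Z_{k+1}^{(i)}|\le(1-c\gamma)|Z_k-Z_k^{(i)}|+C\gamma L|a_i|.
$$

Thus $|Z_k-Z_k^{(i)}|\le CL|a_i|$ for all $k\le N$. Together with (5), (6) and the Lipschitz bound on $\tilde\zeta$, this gives

$$
\Lambda(Z_k)\le C\ell^4\delta+CL\max_i|a_i|^2\le\ell^5\delta.
$$

Markov's inequality turns the joint probability bound into the conditional one. ∎

Lemma 3 has two consequences. First, $\Lambda(\hat z)\le\ell^5\delta$, so $\sum_ia_ir_i(a_i^\top\hat z)=0$. The left side, as a function of $z$, is the gradient of a convex function that is strictly convex near $\hat z$. Hence $\hat\theta$ exists, is unique, and equals $\theta^\star+\hat z/\sqrt n$.

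Second, taking $\varepsilon=1/2$ gives $\tilde\pi(\Lambda\le\ell^5\delta)\ge1/2$. Since $\Lambda$ is $C\ell\delta$-Lipschitz, (F1) gives

$$
\tilde\pi(\Lambda>\ell^5\delta+t)\le\exp\{-ct^2/(\ell\delta)^2\},\qquad t\ge0. \tag{7}
$$

## C Proof of Theorem 1

Put $K=\{s\in\mathbb R^p:\|As\|_\infty\le\tau/2\}$ and $I(z)=\{i:|u_i|>\tau\}$.

**Lemma 4.** *For every $z\in\mathbb R^p$ and $s\in K$,*

$$
V(z)\ge F(z,\kappa z+s)\ge\tilde F(z,\kappa z+s)-CL^2\sum_{i\in I(z)}u_i^2 .
$$

*Proof.* Fix $i$ and drop the index. We have $|v-\kappa u|\le\tau/2$.

If $\kappa|u|\ge\tau/2$, then $v$ is $u$ times a number in $[0,2\kappa]$, so (II) gives $vr(u)\ge-2\kappa L^2$. Otherwise $|u|\le1$ and $|v|\le\tau$, so $|vr(u)|\le\tau L$. In both cases $1+vr(u)\ge1/2$, and (1) gives the first inequality.

If $|u|\le\tau$, then $|v|\le\tau$ and $f=\tilde f$. Suppose $|u|>\tau$, so that $|v|\le|u|$. The Hessian of $\tilde f$ is $O(L^2)$, whence $\tilde f\le r_0v+CL^2u^2$. It remains to show that $f\ge r_0v-CL^2u^2$.

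For $|u|\le1/(2L)$, this follows from $\log(1+t)\ge t-t^2$ on $[-1/2,1/2]$ and $|r(u)-r_0|\le L|u|$. For larger $|u|$, it follows from $f\ge-\log2\ge-4L^2u^2$ and $|r_0v|\le L|u|\le2L^2u^2$. ∎

Let $R=\sqrt n\,\ell^{-18}$. If $|z|\le R$, then $|I(z)|\le CR^2/\tau^2=Cn\ell^{-12}$. Lemma 1(a) gives

$$
L^2\Big\|\sum_{i\in I(z)}a_ia_i^\top\Big\|\le C\ell^{-7}. \tag{8}
$$

Write $\tilde Z=\int e^{-\tilde U}$ and $\beta=\tilde\pi(\Lambda>\tau/4)$. By (7), $\beta\le\exp(-c\ell^{-26}n/p)$.

**Step 1: the region $|z|>R$.** Let $|z_0|=R$. At the origin, $\tilde F$ vanishes and has gradient $(0,\xi)$. By (3), Lemma 4 and (8),

$$
F(z_0,\kappa z_0)\ge\kappa\,\xi^\top z_0+\kappa\,z_0^\top Dz_0-C(\kappa^2+\eta+\ell^{-7})R^2\ge c\kappa R^2,
$$

where we used $|\xi|\le CR/\ell$. Monotonicity gives $u\,r_i(tu)\ge u\,r_i(u)$ for $t\ge1$. Hence

$$
V(tz_0)\ge F(tz_0,\kappa z_0)\ge F(z_0,\kappa z_0)\ge cn\ell^{-41}.
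$$

The prior factor integrates to $n^{p/2}$ in $z$. Also $\tilde U(\hat z)=\phi_0(\hat\theta)\le Cp$, so Lemma 2 gives $\tilde Z\ge e^{-Cp}$. Since $p\ell\le n\ell^{-43}$,

$$
\tilde Z^{-1}\int_{|z|>R}e^{-U}\le\exp(Cp\ell-cn\ell^{-41})\le\exp(-c'n\ell^{-41}). \tag{9}
$$

**Step 2: a pointwise bound for $|z|\le R$.** On all of $\mathbb R^p$, define

$$
d_1(z)=\min_{s\in K}|\tilde\zeta(z)-\kappa z-s|_S,\qquad d_2(z)=\min_{s\in K}|z-s|_J .
$$

Let $s$ attain $d_1(z)$. Expanding $\tilde F(z,\cdot)$ about its maximizer gives

$$
\tilde F(z,\kappa z+s)\ge\tilde V(z)-\tfrac12(1+C\eta)\,d_1(z)^2 .
$$

Let $s'$ attain $d_2(z)$. For $i\in I(z)$ we have $|u_i|\le2|a_i^\top(z-s')|$. By (8), the error term in Lemma 4 is therefore at most $C\ell^{-7}d_2(z)^2$. We conclude that, for $|z|\le R$,

$$
\tilde V(z)-V(z)\le\tfrac12\Psi(z)^2,\qquad\Psi=\{(1+C\eta)d_1^2+C\ell^{-7}d_2^2\}^{1/2}. \tag{10}
$$

**Step 3: $\Psi$ is a strict contraction.** The unit vectors for $|\cdot|_J$ are $D^{-1}S^{1/2}e$ with $|e|=1$. In this norm, $d_2$ is 1-Lipschitz, and $d_1$ has Lipschitz constant at most

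$$
\sup_z\|S^{1/2}(\nabla\tilde\zeta-\kappa I)D^{-1}S^{1/2}\|\le\|I-\kappa S^{1/2}D^{-1}S^{1/2}\|+C\eta\le1-c\kappa+C\eta .
$$

Both $\eta$ and $\ell^{-7}$ are $o(\kappa)$, so $\Psi$ is $(1-c\kappa)$-Lipschitz. It vanishes on $\{\Lambda\le\tau/4\}$, because there both $z$ and $\tilde\zeta(z)-\kappa z$ lie in $K$. That set has $\tilde\pi$-probability at least $1/2$, and $\nabla^2\tilde U\succeq(1-C\eta)J$. By (F1),

$$
\tilde\pi(\Psi>t)\le\exp\{-(1+c\kappa)t^2/2\},\qquad\text{and hence}\qquad\tilde\pi(e^{\Psi^2/2}>t)\le t^{-1-c\kappa}.
$$

Combining this with (10),

$$
\tilde Z^{-1}\int_{|z|\le R,\ \Lambda>\tau/4}e^{-U}\le\int_0^\infty\min(\beta,t^{-1-c\kappa})\,dt\le C\kappa^{-1}\beta^{c\kappa/2}\le\exp(-c'\ell^{-31}n/p). \tag{11}
$$

**Step 4: conclusion.** The total variation distance is at most $\tilde Z^{-1}\int|e^{-U}-e^{-\tilde U}|$. The integrand vanishes on $\{\Lambda\le\tau/4\}$. So the distance is at most $\beta$ plus the bounds in (9) and (11), and this sum is at most $\exp\{-n/(p\ell^{42})\}$. The Hessian bounds are Lemma 2(a). ∎

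## D Proof of Theorem 2

Suppose the current point satisfies $\Lambda(z)<\tau$. Then $\sum_ir_i(u_i)^2a_ia_i^\top=S+O(\eta)$. Since $-\log_\star''\in[1/4,4]$, the inner objective has negative Hessian between $cI$ and $CI$ for all $\zeta$.

At $\tilde\zeta(z)$, all arguments of $\log_\star$ lie in $(1/2,2)$. So $\tilde\zeta(z)$ is stationary for the inner objective, and is its maximizer. Its norm is at most $n$, because $\|A\tilde\zeta(z)\|_\infty<\tau$ and $A^\top A\succeq\hat S/L^2$. Gradient ascent converges geometrically. For large $C_1$, Algorithm 1 therefore computes $\nabla\tilde U(z)$ with error at most $n^{-10}$.

Its next step can then be coupled to agree with that of $Z_k$, except with probability $n^{-10}$. By Lemma 3 and Theorem 1, the total error is at most

$$
Nn^{-10}+e^{-c\ell^2}+\varepsilon/2+e^{-\ell^2}\le\varepsilon.
$$

Each of the $N=O(p\varepsilon^{-2}\ell)$ iterations costs $O(np\ell)$. ∎

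## E Proofs of Theorem 3 and Corollary 1

Write $\langle\cdot\rangle$ for expectation under $\tilde\pi$. From now on $v_i=a_i^\top\tilde\zeta(z)$. Put

$$
\bar z=\langle z\rangle,\qquad\bar\theta=\theta^\star+\bar z/\sqrt n,\qquad\rho=p/\sqrt n=\sqrt n\,\delta^2=\sqrt p\,\delta.
$$

By (7), $\langle\Lambda^j\rangle\lesssim\delta^j$ for $j\le3$. Let $W=\nabla\tilde U-J(z-\bar z)$. Integration by parts and Lemma 2(a) give

$$
\langle W\rangle=0,\qquad\langle\|\nabla W\|^2\rangle+\langle\|\nabla\tilde\zeta-S^{-1}D\|^2\rangle\lesssim\delta^2. \tag{12}
$$

**Step 1: marginals.** After linear changes of coordinates, we may take $J=I$ and $PP^\top=I_k$. The log-density of $Pz$ relative to $\mathcal N(P\bar z,I_k)$ has gradient $-\langle PW\mid Pz\rangle$. By (F3), (F2) and (12), the relative entropy is at most $\frac12\langle|PW|^2\rangle\lesssim k\delta^2$. Pinsker's inequality and Theorem 1 give the total variation bound.

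**Step 2: covariances.** Integration by parts gives $\langle W(z-\bar z)^\top\rangle=I-J\operatorname{Cov}(z)$. By (F2) and (12), every unit linear functional of $W$ or of $\tilde\zeta-S^{-1}Dz$ has standard deviation $\tilde O(\delta)$. Hence $\operatorname{Cov}(z)=J^{-1}+\tilde O(\delta)$. Up to errors $\tilde O(\delta^3)$, it follows that

$$
\operatorname{Var}u_i=|a_i|^2_{J^{-1}},\qquad\operatorname{Cov}(u_i,v_i)=|a_i|^2_{D^{-1}},\qquad\operatorname{Var}v_i=|a_i|^2_{S^{-1}}. \tag{13}
$$

**Step 3: the centre.** With remainders $\tilde O(|u|^3+|v|^3)$ on all of $\mathbb R^2$,

$$
\begin{aligned}
\partial_u\tilde f_i&=r_{i1}v+r_{i2}uv-r_{i0}r_{i1}v^2,\\
\partial_v\tilde f_i&=r_{i0}+r_{i1}u-r_{i0}^2v+\tfrac12r_{i2}u^2-2r_{i0}r_{i1}uv+r_{i0}^3v^2 .
\end{aligned}
$$

Put $m_1=\bar z-\hat z$, $m_2=\langle\tilde\zeta\rangle$ and $\hat u_i=a_i^\top\hat z$. We have $\langle\nabla\tilde U\rangle=0$, to which the prior contributes $O(\delta)$. Also $\nabla_\zeta\tilde F$ vanishes at $(z,\tilde\zeta(z))$ and at $(\hat z,0)$. Insert the expansions into these identities and use $|\sum_it_ia_i|\le C|t|$. This gives

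$$
\begin{aligned}
\hat Dm_2+\sum_ia_i\langle r_{i2}u_iv_i-r_{i0}r_{i1}v_i^2\rangle&=\tilde O(\delta+\rho\delta),\\
\hat Dm_1-\hat Sm_2+\sum_ia_i\big\langle\tfrac12r_{i2}(u_i^2-\hat u_i^2)-2r_{i0}r_{i1}u_iv_i+r_{i0}^3v_i^2\big\rangle&=\tilde O(\rho\delta).
\end{aligned}
$$

Each bracket is $\tilde O(\delta^2)$, so

$$
|m_1|+|m_2|\lesssim\rho. \tag{14}
$$

We now make three replacements, each at a cost of $\tilde O(\rho\delta)$.

First, replace $\hat D,\hat S$ by $D,S$, using Lemma 1(c) and (14).

Second, replace $\langle u_i^2\rangle-\hat u_i^2$, $\langle u_iv_i\rangle$ and $\langle v_i^2\rangle$ by the right sides of (13). The discarded terms $\langle u_i\rangle^2-\hat u_i^2$, $\langle u_i\rangle\langle v_i\rangle$ and $\langle v_i\rangle^2$ are $\tilde O(\delta)(|a_i^\top m_1|+|a_i^\top m_2|)$. As vectors indexed by $i$, they have norm $\tilde O(\rho\delta)$.

Third, the sums now have the form $\sum_it_ia_i$ with i.i.d. terms. Truncate the $i$th term to the event $\{M_i\le L,\ |a_i|\le C\ell\delta\}$, on which $|t_i|\lesssim\delta^2$. The argument used for $\xi$ in Lemma 1 shows that, with high probability, each sum is within $\tilde O(\delta^2\sqrt p)=\tilde O(\rho\delta)$ of its expectation.

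Solving the two linear equations gives $m_1=b/\sqrt n+\tilde O(\delta+\rho\delta)$. Dividing by $\sqrt n$ completes the proof of Theorem 3. ∎

*Proof of Corollary 1.* Let $\Sigma=\mathbb E[xx^\top]$, and let the intercept be the first coordinate, so that $\Sigma e_1=e_1$. Here $r_0=-\epsilon$, $r_1=1$, $r_2=0$, $D=\Sigma$ and $S=\sigma^2\Sigma$. Therefore

$$
(J^{-1})_{11}=\sigma^2,\qquad b_1=\mu_3\sigma^{-2}\,\mathbb E[x^\top\Sigma^{-1}x]=p\mu_3/\sigma^2.
$$

By Theorem 3, the posterior law of $\sqrt n(\theta_1-\hat\theta_1)/\sigma$ is within $o(1)$ in total variation of a unit-variance Gaussian with mean $\rho\mu_3/\sigma^3+o(1+\rho)$.

Next, $\sqrt n(\hat\theta_1-\theta_1^\star)=\sum_ic_i\epsilon_i$ with $c_i=e_1^\top\hat D^{-1}a_i$. By Lemma 1, $\sum_ic_i^2\to1$ and $\max_i|c_i|\to0$ in probability. Lindeberg's theorem, applied conditionally on the design, gives the limit $\mathcal N(0,\sigma^2)$. The coverage formula follows.

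Finally, $|z_{\min}-\hat z|\le C\delta$, so $\Lambda(z_{\min})<\tau$. Thus $z_{\min}$ is a local minimizer of $U$, with Hessian $J+O(\eta)$. The Laplace marginal of $\sqrt n(\theta_1-\hat\theta_1)/\sigma$ therefore tends to $\mathcal N(0,1)$, which gives the second formula. ∎

## F Proof of Theorem 4

Put $\nu=\rho\delta=p^{3/2}/n$. Define bounded sites $\bar\phi_i(z)=(\chi_\tau f_i)(u_i,v_i)$, and let $\bar\phi=(\bar\phi_i)_{i\le n}$. Then $|\bar\phi_i|\le1$. On $\{\Lambda<\tau\}$ we have $nw_i=e^{-\bar\phi_i}$ and $\sum_i\bar\phi_i=\tilde V$.

### F.1 Derivative and comparison bounds

For a tensor of order at least two, let $\|\cdot\|_*$ be the largest Frobenius norm obtained by inserting a unit vector into one slot. For a matrix, this is the operator norm.

**Lemma 5.** *For $k=1,2,3$, uniformly in $z$ and $i$,*

$$
\|\nabla^k\tilde\zeta\|_*+\|\nabla^{k+1}\tilde U\|_*+\|\nabla^k\bar\phi\|_*\lesssim\delta^{k-1},\qquad\|\nabla^kv_i\|_F+\|\nabla^k\bar\phi_i\|_F\lesssim\delta^k .
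$$

*Proof.* The norm $\|\cdot\|_*$ is submultiplicative under contraction of two tensors along one slot, because $\|XY\|_F\le\|X\|_F\|Y\|$.

Let $|c_j|\lesssim1$, and let $e_j$ be the standard basis of $\mathbb R^n$. The bounds $\|A\|\le C$ and $|a_j|\lesssim\delta$ give $\|\sum_jc_j\,e_j\otimes a_j^{\otimes k}\|_*\lesssim\delta^{k-1}$. Contracting the first slot with $A$ gives the same bound for $\sum_jc_ja_j^{\otimes(k+1)}$. The $k$th derivatives in $(z,\zeta)$ of $\{(\chi_\tau f_j)(a_j^\top z,a_j^\top\zeta)\}_j$ have blocks of the first form. Those of $\nabla\tilde F$ have blocks of the second form.

Differentiate $\nabla_\zeta\tilde F(z,\tilde\zeta(z))=0$ a total of $k$ times, and solve for $\nabla^k\tilde\zeta$. Each term contracts a $j$th derivative of $\nabla\tilde F$ with $j$ derivatives of $(z,\tilde\zeta)$ whose orders sum to $k$. By induction, its norm is $\tilde O(\delta^{j-1}\delta^{k-j})$. The same count applies to $\nabla\tilde V=\nabla_z\tilde F(z,\tilde\zeta(z))$ and to $\bar\phi$. The prior term is quadratic, so the first bound follows.

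Inserting $a_i$ into $\nabla^k\tilde\zeta$ bounds $\nabla^kv_i$. The chain rule then bounds $\nabla^k\bar\phi_i$. ∎

**Lemma 6.** *Let $g$ be a $C^2$ function with $\|\nabla^2g\|_F\le1$, and let $\|Q-J\|\le c$. Then*

$$
|\mathbb E_{\mathcal N(\bar z,Q^{-1})}\,g-\langle g\rangle|\lesssim\sqrt p\,(\delta+\|Q-J\|).
$$

*Proof.* The derivative of a Gaussian expectation with respect to the covariance is $\frac12\mathbb E\nabla^2g$. So replacing $Q$ by $J$ costs at most $C\sqrt p\|Q-J\|$.

Now change coordinates so that $J=I$ and $\bar z=0$. Let $z_t=\sqrt t\,z+\sqrt{1-t}\,G$, with $z\sim\tilde\pi$ and an independent standard Gaussian $G$. Integration by parts in $z$ and in $G$ gives

$$
\frac d{dt}\mathbb Eg(z_t)=-\frac1{2\sqrt t}\,\mathbb E[\nabla g(z_t)^\top W(z)].
$$

Given $G$, (F2) bounds the total variance of $\nabla g(z_t)$ by $Ct$. Also $\langle W\rangle=0$ and $\langle|W|^2\rangle\lesssim p\delta^2$. By Cauchy–Schwarz, the derivative is $\tilde O(\sqrt p\,\delta)$. Integrate over $t\in[0,1]$. ∎

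### F.2 One cycle

Work on the scale of $z$, with current approximation $q=\mathcal N(m,Q^{-1})$. Define

$$
d=|m-\bar z|,\quad s=\|Q-J\|,\quad H=1+d+\rho s,\quad\omega=\delta^{-2}\max_i|\nabla T_i(\bar z)-\langle\nabla\bar\phi_i\rangle| .
$$

Fix a power $\Gamma_0$ of $\ell$ such that $\|\nabla^2\bar\phi_i\|_F\le(\Gamma_0-1)\delta^2$ everywhere. Call the state *admissible* if

$$
\max_i\|\nabla^2T_i\|_F\le\Gamma_0\delta^2\qquad\text{and}\qquad s+\delta H+\delta(\delta+\nu)\omega\le\ell^{-C_2},
$$

where $C_2$ is a large absolute constant. The implicit constants below do not grow with $C_2$. Assume that the current state is admissible.

**Step 1: expectations under $q$.** Apply Lemmas 5 and 6 to $v_i$ and to unit linear functionals of $\nabla\tilde U$ and $\nabla\bar\phi_i$. Then translate the Gaussian mean from $\bar z$ to $m$. This gives

$$
\mathbb E_q\nabla\tilde U=\{J+O(\eta)\}(m-\bar z)+\tilde O(\nu+\rho s),\qquad|\mathbb E_q\nabla\bar\phi_i-\langle\nabla\bar\phi_i\rangle|\lesssim\delta^2H, \tag{15}
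$$

and $|\mathbb E_qu_i|+|\mathbb E_qv_i|\lesssim\delta H$. By (F1) and a union bound, $\Lambda\lesssim\delta H$ with $q$-probability at least $1-e^{-\ell^2}$. With Lemma 2(a), this yields

$$
q(\Lambda\ge\tau)\le e^{-\ell^2},\qquad\|\mathbb E_q\nabla^2\tilde U-J\|\lesssim\delta H. \tag{16}
$$

**Step 2: tilted laws.** Let $\bar q_i\propto q\,e^{g_i}$ with $g_i=T_i-\bar\phi_i$, and put $\Delta=\delta^2(H+\omega)$. By (15), $|\mathbb E_q\nabla g_i|\lesssim\Delta$. Also $\|\nabla^2g_i\|_F\lesssim\delta^2$. Applying (F5) twice gives $\|g_i-\mathbb E_qg_i\|_{L^8(q)}\lesssim\Delta$.

The quadratic $T_i$ has gradient $o(1)$ at $m$, and Hessian $o(1)$ in Frobenius norm. Hence $\mathbb E_q\exp(8|T_i-\mathbb E_qT_i|)\le C$. Since $|\bar\phi_i|\le1$ and $|e^t-1|\le|t|e^{|t|}$, Hölder's inequality gives

$$
\|d\bar q_i/dq-1\|_{L^4(q)}\lesssim\Delta. \tag{17}
$$

Affine functions have comparable $L^2(q)$ and $L^4(q)$ norms. By (17), their $L^2(q)$ and $L^2(\bar q_i)$ norms are therefore comparable too. In particular, the covariance of $\bar q_i$ has eigenvalues in $[c,C]$.

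Moreover, $|nw_i-e^{-\bar\phi_i}|\le n\mathbf 1\{\Lambda\ge\tau\}$. By (16) and Hölder's inequality, the true tilted law is well defined, and its mean and covariance are within $e^{-c\ell^2}$ of those of $\bar q_i$. The same holds for the coefficients of the resulting site updates. This error is negligible against every error term below, so we may compute $T_i^+$ from $\bar q_i$.

**Step 3: the update is a regression.** Let $\Pi$ and $\Pi_i$ be the orthogonal projections onto affine functions in $L^2(q)$ and $L^2(\bar q_i)$. Integration by parts shows that $\Pi_i\nabla\log\bar q_i$ is the score of the Gaussian with the moments of $\bar q_i$. Hence $\nabla T_i^+=\Pi_i\nabla\bar\phi_i$. Under the Gaussian $q$,

$$
\Pi\nabla\bar\phi_i=\mathbb E_q\nabla\bar\phi_i+(\mathbb E_q\nabla^2\bar\phi_i)(z-m).
$$

Fix a unit vector $e$. Put $R_i=\partial_e\bar\phi_i-\Pi\partial_e\bar\phi_i$ and $l_i=\Pi_iR_i=\partial_eT_i^+-\Pi\partial_e\bar\phi_i$. Since $R_i$ is $q$-orthogonal to affine functions,

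$$
\mathbb E_{\bar q_i}l_i^2=\mathbb E_q[R_il_i\,(d\bar q_i/dq-1)]\lesssim\Delta\,\|R_i\|_{L^2(q)}\|l_i\|_{L^2(q)}.
$$

Both $R_i$ and $\nabla R_i$ have mean zero under $q$. Applying (F2) twice gives

$$
\|l_i\|_{L^2(q)}\lesssim\Delta\,\{\mathbb E_q\|\nabla^2\partial_e\bar\phi_i\|_F^2\}^{1/2}. \tag{18}
$$

We use (18) in two ways. First, square it and sum over an orthonormal basis of vectors $e$. By Lemma 5,

$$
|\nabla T_i^+(m)-\mathbb E_q\nabla\bar\phi_i|+\|\nabla^2T_i^+-\mathbb E_q\nabla^2\bar\phi_i\|_F=\tilde O(\Delta\delta^3)\le\delta^2. \tag{19}
$$

So the bound on the site Hessians is preserved.

Second, fix $e$ and sum over $i$. Lemma 5 gives $\sum_i\|\nabla^2\partial_e\bar\phi_i\|_F^2\lesssim\delta^4$, so $\sum_i\|l_i\|_{L^2(q)}\lesssim\Delta\sqrt n\,\delta^2=\rho\Delta$. Let $T^+$ be the prior term plus $\sum_iT_i^+$. Using (16) to replace $\sum_i\bar\phi_i$ by $\tilde V$, we obtain

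$$
|\nabla T^+(m)-\mathbb E_q\nabla\tilde U|+\|\nabla^2T^+-\mathbb E_q\nabla^2\tilde U\|\lesssim\rho\Delta=\nu\delta(H+\omega). \tag{20}
$$

### F.3 Iteration

The updated parameters are

$$
Q'=(1-\alpha)Q+\alpha\nabla^2T^+,\qquad m'=m-\alpha\,Q'^{-1}\nabla T^+(m).
$$

By (16), (20) and admissibility, $Q'=J+o(1)$. Hence (15), (16), (19) and (20) give, for a fixed power $\Gamma\ge1$ of $\ell$,

$$
\begin{aligned}
s'&\le(1-\alpha)s+\alpha\Gamma\delta(H+\nu\omega),\\
d'&\le(1-\alpha/2)d+\alpha\Gamma\{\rho s+\nu(H+\omega)\},\\
\omega'&\le(1-\alpha)\omega+\alpha\Gamma H .
\end{aligned} \tag{21}
$$

Put $X=d+4\Gamma\rho s+10\Gamma^2\nu\omega$, and choose $C_0$ so large that $60\Gamma^3\nu\le1$. Using $\rho\delta=\nu$, we get

$$
\frac{X'-X}{\alpha}\le-\frac d2-3\Gamma\rho s-5\Gamma^2\nu\omega+15\Gamma^3\nu H\le-\frac X4+15\Gamma^3\nu. \tag{22}
$$

Initially $\nabla^2T_i=\nabla^2\tilde V(\hat z)/n$, whose Frobenius norm is at most $C\delta^2$. Also $Q=\nabla^2\tilde U(\hat z)$ and $m=\hat z+O(\delta)$. Lemma 2, the bound $\Lambda(\hat z)\lesssim\delta$, (14) and Lemma 5 give $s\lesssim\delta$, $d\lesssim\rho$ and $\omega\lesssim1/\delta$. So the initial state is admissible, and $X\lesssim\rho$.

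As long as all previous states are admissible, (22) keeps $X\lesssim\rho$. This gives $\delta H\lesssim\delta+\nu$ and $\delta\omega\lesssim1$. The first line of (21) then gives $s\lesssim\delta+\nu$. These bounds are uniform in the number of cycles, and for large $C_0$ they imply admissibility. By induction, every state is admissible.

For $t\ge4\ell/\alpha$, (22) gives $X\lesssim\rho/n+\nu\lesssim\nu$. Hence $d\lesssim\nu$ and $s\lesssim\delta$. Every $k$-dimensional marginal of $q^t$ is therefore within

$$
C(d+\sqrt k\,s)\lesssim\nu+\sqrt k\,\delta
$$

in total variation of the corresponding marginal of $\mathcal N(\bar z,J^{-1})$. Theorem 3 and the triangle inequality complete the proof. ∎
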